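\documentclass[preprint,authoryear,11pt,a4paper]{elsarticle}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{frontmatter}
\title{Horizon-Free Bounds on the Price of Time-Decoupled Power Flexibility Aggregation with Rolling Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution system with energy storage can report its flexibility as one power interval per period. If the intervals are fixed for $T$ periods, their geometric mean width can be $T$ times smaller than the per-period volume of a time-coupled region. We bound the loss that remains when only the widths are fixed in advance, and the center for period $t$ is announced after period $t-k$. All results assume convex operating constraints, and all proposed disaggregation rules are nonanticipative. For $k=1$ and any convex system, such rolling intervals lose at most a factor $T/(T!)^{1/T}<\eu$ per period in volume against every nonanticipative region, whatever its shape. This constant is attained. If some feasible schedule keeps each state-of-charge a fraction $\theta$ of its range away from its bounds, the comparison extends to every $k$ and to the exact aggregate set under perfect foresight. The factor is then $O(k\sqrt n/\theta)$ for $n$ storage units on any convex network, and $O(k/\theta)$ on lossless radial networks with line-flow limits only. Both orders are optimal for $\theta=1/2$. A linear program and a sign rule achieve the radial bound. For any system given by $m$ linear inequalities, a second-order cone program approximates the achievable widths within a factor $4\sqrt k\ln(m+1)$.
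\end{abstract}

\begin{keyword}
OR in energy, multistage robust optimization, power flexibility aggregation, rolling horizon, approximation guarantees
\end{keyword}
\end{frontmatter}

\section{Introduction}

Flexible loads, distributed generators (DGs), and energy storage systems (ESSs) reach the transmission system operator (TSO) through a distribution system operator (DSO). In \emph{aggregation}, the DSO describes the substation power trajectories $p=(p_1,\dots,p_T)$ that it can follow. In \emph{disaggregation}, it converts the TSO's setpoints into device schedules. \citet{xie2025} pointed out that setpoints arrive one at a time, so that disaggregation cannot use future ones. We adopt their distinction in the following form, where $p_{\le t}=(p_1,\dots,p_t)$.

\begin{definition}[Exact set and multistage regions]
The exact aggregate set $K\subseteq\R^T$ consists of the trajectories produced by feasible schedules. A set $S\subseteq K$ is a multistage region if some map $\alpha$ assigns to each $p\in S$ a feasible schedule producing $p$, whose period-$t$ decisions depend only on $p_{\le t}$.
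\end{definition}

\citet{xie2025} optimize over multistage regions that are products of intervals, because the TSO can then ignore storage dynamics. They compare several methods within this class. This leaves a prior question open: how much flexibility does the class itself give up? The loss can be large. A fast battery of unit capacity has a multistage region of volume $1$, but the widths of its fixed intervals sum to at most $1$. Its flexibility per period therefore vanishes as the horizon grows.

A fixed interval commits the DSO to both a width and a position. We keep the first commitment and postpone the second, in the spirit of the receding-horizon operation that \citet{xie2025} name as future work.

\begin{definition}[Rolling box]
Let $1\le k\le T$ and $w\in\R_{\ge0}^T$. A rolling box with widths $w$ and lead time $k$ is a set
\[
\{p\in\R^T : |p_t-c_t(p_{\le t-k})|\le w_t/2,\ t=1,\dots,T\},
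\]
where the $c_t$ are functions, constant for $t\le k$. The vector $w$ is deliverable with lead time $k$ if one such set is a multistage region.
\end{definition}

The TSO thus knows all widths from the start, and always holds a product of intervals for the next $k$ periods. For $k=T$ this is the model of \citet{xie2025}. For $k=1$, each center is announced just before its period.

A measurable rolling box has volume $\prod_t w_t$. We therefore use the volume index, which also applies to time-coupled regions, and measure a set $S$ by its \emph{per-period volume} $\vol(S)^{1/T}$. For a rolling box this is the geometric mean width. The \emph{price of time decoupling} is the per-period volume of a benchmark divided by that of the best deliverable rolling box.

This paper makes three contributions.

1) \emph{A universal and sharp price:} For $k=1$ and any convex system, the price against all multistage regions is at most $T/(T!)^{1/T}<\eu$, and this constant is attained for every $T$. The network, the number of devices, and the form of the temporal coupling play no role. The reason is that the set of deliverable width vectors has at least the volume of any multistage region.

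2) \emph{The price of a lead time:} Suppose that one feasible schedule keeps every state-of-charge (SoC) at relative distance $\theta>0$ from its bounds. Then the price against the exact set $K$, which includes the cost of nonanticipativity, is at most $66k\sqrt n/\theta$ for $n$ ESSs on any convex network. On lossless radial networks with line-flow limits only, it is at most $2\eu(1+k/\theta)$. Examples with $\theta=1/2$ give the lower bounds $k\sqrt n/2$ and $k$.

3) \emph{Methods for aggregation and disaggregation:} The radial bound is achieved by a linear program (LP) with two power flow copies per period. For systems given by $m$ linear inequalities, including meshed DC and linearized voltage models, a second-order cone program (SOCP) recovers every deliverable width vector up to a factor $4\sqrt k\ln(m+1)$. Neither method needs real-time optimization.

Throughout, non-ideal ESSs follow the convex ESS constraints used by \citet{xie2025}. We make no claim for the nonconvex complementarity model, except for ideal ESSs, where the two models agree.

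Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:methods} develops the methods and bounds, which are collected in Theorem~\ref{thm:main}. Section~\ref{sec:cases} gives the extremal examples, and Section~\ref{sec:end} concludes. The proofs are in \ref{sec:proofs}.

\section{Related Literature}
\label{sec:lit}

\subsection{Power Flexibility Aggregation}

Time-decoupled aggregation was developed by \citet{chen2020} and \citet{chen2021} for known trajectories, and by \citet{xie2025} for sequential setpoints. Time-coupled alternatives include ellipsoids \citep{cui2021}, realizable aggregate battery models \citep{elsaadany2026}, and descriptions by support values \citep{zhai2026}. Causal dispatch can be strictly weaker than dispatch with foresight \citep{angeli2022}, and \citet{li2019} quantify this effect on procurement cost.

Updating the offer during operation is also established. Reserve providers shift their baselines to restore stored energy \citep{borsche2013,qureshi2018}, so the rolling product itself is not our invention. \citet{yan2024} compute intervals for electric vehicles online. Closest in aim, \citet{li2020} measure flexibility by the logarithm of the size of the feasible trajectory set and convey it through a maximum-entropy distribution in each period. That signal does not commit to widths in advance. To our knowledge, no earlier work bounds the loss of intervals with precommitted widths against arbitrary time-coupled regions of general convex systems.

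\subsection{Multistage Robust Optimization and Geometric Tools}

Affine policies \citep{bental2004} are the standard approximation in multistage robust optimization, also when the uncertainty set is a decision \citep{zhang2017}. Our SOCP combines them with the hyperbolic cosine method of \citet{spencer1977}.

The binary trees used below are the shattered trees of sequential learning theory \citep{rakhlin2015}. Lemma~\ref{lem:shake} is a measure version of order shattering \citep{anstee2002}, and its proof amounts to Blaschke's shaking of a set \citep{campi2001}. \citet{banaszczyk1997} use a similar recursion over long fibers for Gaussian measure. The squared-cosine density in Lemma~\ref{lem:volume}, with the bound on its directional variation, is taken from \citet{kindler2008}. Our contribution is to turn these tools into guarantees for nonanticipative aggregation, with matching lower bounds.

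\section{Rolling Time-Decoupled Aggregation Model}
\label{sec:model}

\subsection{System Models}

We use three nested classes of systems.

\subsubsection{Convex Systems}

A schedule is a vector $x=(x_1,\dots,x_T)$, where $x_t$ holds all variables of period $t$, including the aggregate power $p_t(x)$. A \emph{convex system} is a nonempty compact convex set $X$ of feasible schedules, so that $K=p(X)$. Ramp limits, charging deadlines, and terminal conditions are allowed. A compact convex subset of $\R^T$ is itself a convex system, with $x_t=p_t$, and is a multistage region of that system.

\subsubsection{Storage Systems}

A \emph{storage system} has $n\ge1$ ESSs, given initial SoC values $e_{i0}$, and the constraints
\begin{equation}
\label{eq:storage}
y_t\in C_t,\qquad p_t=q(y_t),\qquad e_{it}=\kappa_ie_{i,t-1}+r_i(y_t)\in[\underline E_i,\overline E_i].
\end{equation}
The compact convex set $C_t$ contains the device and network constraints of period $t$. The maps $q$ and $r_i$ are linear, $\kappa_i\in(0,1]$, and $E_i=\overline E_i-\underline E_i>0$. The convex model of \citet{xie2025} has this form with $r_i=\tau(\eta_i^{SC}p_{it}^{SC}-p_{it}^{SD}/\eta_i^{SD})$, where $\tau$ is the period length, $p^{SC},p^{SD}$ are the charging and discharging powers, and $\eta^{SC},\eta^{SD}$ are the efficiencies.

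\begin{definition}[Margin]
A storage system has margin $\theta\in(0,1/2]$ if some feasible schedule $y^\circ$ satisfies $\underline E_i+\theta E_i\le e_{it}^\circ\le\overline E_i-\theta E_i$ for all $i$ and all $t\ge1$.
\end{definition}

No slack is required in the power or network limits. For instance, $\theta=1/2$ if the ESSs start half full, do not self-discharge, and may stay idle.

\subsubsection{Radial Systems}

A \emph{radial system} is a storage system with the DC model on a tree. Each device $i$ (load, DG, or ESS) has a decision $y_{it}$ in a polytope $Y_{it}$ and a linear net consumption $q_i(y_{it})$. Here $q(y_t)=\sum_iq_i(y_{it})$, and $r_i$ depends only on $y_{it}$. Line $\ell$ carries $f_\ell(y_t)=\sum_{i\in N_\ell}q_i(y_{it})$, where $N_\ell$ is the set of devices downstream of it. The set $C_t$ consists of the constraints $y_{it}\in Y_{it}$ and of lower and upper limits on each $f_\ell(y_t)$. These limits may be asymmetric and time-varying.

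\subsection{Aggregation Model}

Let $\W_k=\W_k(X)$ be the set of width vectors deliverable with lead time $k$. For a flexibility index $\phi$, the DSO solves
\begin{equation}
\label{eq:rolling}
\textbf{Rolling}:\quad \max\{\phi(w): w\in\W_k\}.
\end{equation}
With $G(w)=(\prod_tw_t)^{1/T}$, the three values to be compared are
\[
R_k=\max_{w\in\W_k}G(w),\qquad M=\sup_S\vol(S)^{1/T},\qquad A=\vol(K)^{1/T},
\]
where $S$ ranges over the measurable multistage regions. The value $R_T$ is the optimum of the convex Multistage model of \citet{xie2025} under the volume index.

\section{Solution Methods and Performance Bounds}
\label{sec:methods}

We first give an exact formulation of \eqref{eq:rolling} and use it to bound the price of time decoupling. We then develop two inner approximations of polynomial size.

\subsection{Exact Solution Based on Enumeration}

The following lemma extends the Enumeration model of \citet{xie2025} to rolling boxes, using the same interpolation.

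\begin{lemma}
\label{lem:tree}
For a convex system, $w\ge0$ belongs to $\W_k$ if and only if there is a map $x:\{-1,1\}^T\to X$ such that, for every $t$,
\begin{enumerate}[(a)]
\item $x_t(z)$ depends only on $z_{\le t}$;
\item $p_t(x(z))=c_t(z)+z_th_t(z)$, where $c_t$ and $h_t$ depend only on $z_{\le t-k}$ and $h_t\ge w_t/2$.
\end{enumerate}
In that case one can take $h_t\equiv w_t/2$ and a compact rolling box. The set $\W_k$ is compact and convex.
\end{lemma}

\subsection{Bounds Based on Volume}

\subsubsection{Comparison with Multistage Regions}

For a compact set $S\subseteq\R^T$, let $\mathcal T(S)$ be the set of $w\ge0$ for which there is a map $\sigma:\{-1,1\}^T\to S$ such that $\sigma_t$ depends only on $z_{\le t}$ and
\[
\sigma_t(z_{<t},1)-\sigma_t(z_{<t},-1)\ge w_t\quad\text{for all $t$ and $z_{<t}$}.
\]
In words, $S$ contains a binary scenario tree whose branches separate by at least $w_t$ in period $t$. The next lemma needs no convexity.

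\begin{lemma}
\label{lem:shake}
Every compact $S\subseteq\R^T$ satisfies $\vol\mathcal T(S)\ge\vol S$.
\end{lemma}

If $S$ is a multistage region, its policy dispatches each such tree nonanticipatively. Lemma~\ref{lem:tree} then turns the tree into a rolling box, which gives the central estimate.

\begin{proposition}
\label{prop:e}
In a convex system, every measurable multistage region $S$ satisfies
\[
\vol S\le\vol\W_1\le\frac{T^T}{T!}\,(R_1)^T\le(\eu R_1)^T .
\]
\end{proposition}

\subsubsection{Comparison with the Exact Aggregate Set}

Applied to the system $K$, Proposition~\ref{prop:e} gives
\begin{equation}
\label{eq:inK}
\max\{G(w):w\in\W_1(K)\}\ge A/\eu .
\end{equation}
A rolling box inside $K$ may require anticipative disaggregation. Averaging removes this dependence and leaves one base schedule, with one symmetric adjustment per period.

\begin{lemma}
\label{lem:avg}
For a storage system and $w\in\W_1(K)$, there are a feasible schedule $\tilde y$ and vectors $\hat y_t$ such that, for all $i$ and $t$,
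\[
\tilde y_t\pm\hat y_t\in C_t,\qquad q(\hat y_t)=w_t/2,\qquad |r_i(\hat y_t)|\le E_i .
\]
\end{lemma}

It remains to keep the adjustments from accumulating in the ESSs. The next lemma shows that this leaves a per-period volume that does not depend on the horizon.

\begin{lemma}
\label{lem:volume}
Let $D$ be a diagonal $n\times n$ matrix with entries in $[0,1]$, and let $v_1,\dots,v_N\in\R^n$ have Euclidean norm at most $\gamma$. Let $B$ be the set of $\xi\in[-1,1]^N$ for which the sequence $\delta_0=0$, $\delta_t=D\delta_{t-1}+\xi_tv_t$ stays in $[-1,1]^n$. Then
\[
\vol(B)^{1/N}\ge\frac{2}{\pi\sqrt{\gamma^2+4}} .
\]
\end{lemma}

Let $\mathcal J$ be the partition of the periods into their $k$ residue classes modulo $k$. We apply Lemma~\ref{lem:volume} and Proposition~\ref{prop:e} to each class separately, giving each a share $1/k$ of the margin.

\begin{proposition}
\label{prop:sqrt}
A storage system with $n$ ESSs and margin $\theta$ satisfies $A\le(66k\sqrt n/\theta)R_k$ for every $1\le k\le T$.
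\end{proposition}

\subsection{Inner Approximation for Radial Systems}

\subsubsection{Aggregation}

In a radial system, each ESS can choose the direction of its own adjustment. This removes the factor $\sqrt n$. The following model selects a base schedule $\bar y$, adjustments $d$, and SoC reserves $\mu$, with $\bar e_{i0}=e_{i0}$:
\begin{subequations}
\label{eq:switch}
\begin{align}
\textbf{Switching}:\quad\max\ &\phi(w)\\
\text{s.t. }&\bar y_t\pm d_t\in C_t,\quad q_i(d_{it})\ge0,\quad w_t=q(d_t),\label{eq:sw1}\\
&\bar e_{it}=\kappa_i\bar e_{i,t-1}+r_i(\bar y_t)\in[\underline E_i+\mu_i,\overline E_i-\mu_i],\label{eq:sw2}\\
&\textstyle\sum_{s=\max\{1,t-k+1\}}^{t}|r_i(d_s)|\le\mu_i .\label{eq:sw3}
\end{align}
\end{subequations}
Constraint \eqref{eq:sw1} applies to all devices and periods, and \eqref{eq:sw2}--\eqref{eq:sw3} to all ESSs and periods. The constraints are those of an LP, and their number is linear in $T$ and in the size of the feeder.

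\subsubsection{Disaggregation}

Let $\delta_{it}=e_{it}-\bar e_{it}$, with $\delta_{it}=0$ for $t\le0$. In Algorithm~\ref{alg:switch}, each ESS offers only movements that oppose its last known deviation.

\begin{algorithm}[ht]
\caption{Aggregation and disaggregation of the Switching method}
\label{alg:switch}
\begin{algorithmic}[1]
\STATE \textbf{DSO:} Solve \eqref{eq:switch} and send $w$ to the TSO.
\FOR{$t=1$ \TO $T$}
\STATE \textbf{DSO}, after period $t-k$ (initially, if $t\le k$): Set $s_{it}=1$ if $i$ is an ESS with $r_i(d_t)\delta_{i,t-k}>0$, and $s_{it}=0$ otherwise. Announce $[l_t,l_t+w_t]$, where $l_t=q(\bar y_t)-\sum_is_{it}q_i(d_{it})$.
\STATE \textbf{TSO}, before period $t$: Choose $p_t\in[l_t,l_t+w_t]$.
\STATE \textbf{DSO:} Set $\zeta_t=(p_t-l_t)/w_t$, or $\zeta_t=0$ if $w_t=0$. Dispatch $y_{it}=\bar y_{it}+(\zeta_t-s_{it})d_{it}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

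\begin{proposition}
\label{prop:switch}
In a radial system, Algorithm~\ref{alg:switch} delivers every $w$ feasible in \eqref{eq:switch} with lead time $k$. If the system has margin $\theta$ and $w\in\W_1(K)$, then $w/(2+2k/\theta)$ is feasible in \eqref{eq:switch}.
\end{proposition}

\subsection{Inner Approximation for Linear Systems}

\subsubsection{Aggregation}

Suppose that $X=\{x:a_j^\top x\le b_j,\ j=1,\dots,m\}$, with equalities written as two inequalities. No margin is assumed. Put $\Gamma=\sqrt{2\ln(m+1)}$, and consider schedules $x=\bar x+\sum_s\xi_sg^s$ whose coefficients solve
\begin{subequations}
\label{eq:conic}
\begin{align}
\textbf{Conic}:\quad\max\ &\phi(w)\\
\text{s.t. }&g_t^s=0\ \ (t<s),\quad p_s(g^s)=w_s\ge0,\quad p_t(g^s)=0\ \ (s<t<s+k),\label{eq:co1}\\
&a_j^\top\bar x+\Gamma\sum_{J\in\mathcal J}\big\|(a_j^\top g^s)_{s\in J}\big\|_2\le b_j,\quad j=1,\dots,m.\label{eq:co2}
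\end{align}
\end{subequations}
A Euclidean constraint such as \eqref{eq:co2} ordinarily gives only a probabilistic guarantee for independent bounded signals. The freedom to position the intervals makes the guarantee deterministic.

\subsubsection{Disaggregation}

For $s\in J$, let $u_{js}=a_j^\top g^s/\|(a_j^\top g^{s'})_{s'\in J}\|_2$, with $0/0=0$. For $t\in J$, define
\begin{equation}
\label{eq:pot}
\Phi_t(\xi)=\sum_{j=1}^m\exp\Big(\Gamma\sum_{s\in J,\,s<t}u_{js}\xi_s+\Gamma u_{jt}\xi+\frac{\Gamma^2}{2}\sum_{s\in J,\,s>t}u_{js}^2\Big).
\end{equation}
This function is known after period $t-k$. The DSO sets $I_t=[0,1]$ if $\Phi_t(1)\le\Phi_t(-1)$, and $I_t=[-1,0]$ otherwise. It announces the interval
\[
p_t(\bar x)+\sum_{s\le t-k}\xi_sp_t(g^s)+w_tI_t .
\]
The TSO's setpoint determines $\xi_t\in I_t$, with $\xi_t=0$ if $w_t=0$. The DSO then dispatches $x_t=\bar x_t+\sum_{s\le t}\xi_sg_t^s$.

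\begin{proposition}
\label{prop:conic}
This rule delivers every $w$ feasible in \eqref{eq:conic} with lead time $k$. If $w\in\W_k$, then $w/(4\sqrt k\ln(m+1))$ is feasible in \eqref{eq:conic}.
\end{proposition}

\subsection{Comparison of Models and Methods}

Theorem~\ref{thm:main} combines Propositions~\ref{prop:e}--\ref{prop:conic} with the examples of Section~\ref{sec:cases}. Model names denote optimal values for $\phi=G$.

\begin{theorem}
\label{thm:main}
Let $1\le k\le T$.
\begin{enumerate}[(i)]
\item Every convex system satisfies $R_T\le R_k\le R_1\le M\le A$ and
\[
M\le\frac{T}{(T!)^{1/T}}\,R_1\le\eu R_1 .
\]
For every $T$, the constant $T/(T!)^{1/T}$ is attained by a radial system with one ideal ESS.
\item Every storage system with $n$ ESSs and margin $\theta$ satisfies $A\le(66k\sqrt n/\theta)R_k$. If $n$ is a power of two and $T=kn$, some storage system with margin $1/2$ has $A\ge1$ and $R_k\le2/(k\sqrt n)$.
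\item Every radial system with margin $\theta$ satisfies
\[
\mathrm{Switching}\le R_k\le A\le2\eu(1+k/\theta)\,\mathrm{Switching}.
\]
If $k$ divides $T$, some radial system with margin $1/2$ has $A=M=1$ and $R_k=1/k$.
\item Every convex system given by $m$ linear inequalities satisfies
\[
\mathrm{Conic}\le R_k\le4\sqrt k\ln(m+1)\,\mathrm{Conic}.
\]
In particular, $M\le4\eu\ln(m+1)\,\mathrm{Conic}$ for $k=1$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) concern optimal widths, for which we give only the exponential-size formulation of Lemma~\ref{lem:tree}. Parts (iii) and (iv) concern programs of polynomial size. Propositions~\ref{prop:switch} and~\ref{prop:conic} scale all widths by a common factor, so they also apply to weighted sums of widths.

\section{Case Studies}
\label{sec:cases}

The examples are analytical, with $\tau=1$ and ideal ESSs without self-discharge. The first shows that the constant in Theorem~\ref{thm:main}(i) is exact.

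\begin{example}
\label{ex:simplex}
An ESS with SoC range $[0,2]$, initial SoC $1$, and power rating $1$ shares a node with a DG of fixed output $1$. The line to the substation has capacity $1$, so the charging power $p_t+1$ cannot be negative. Thus $K$ is a translate of the standard simplex. The setpoints determine the dispatch, and hence $M^T=1/T!$. If the TSO always picks the upper endpoint, the charging power is at least $w_t$ in period $t$. Therefore $\sum_tw_t\le1$ and $R_1\le1/T$. Fixed intervals of width $1/T$ attain this value.
\end{example}

The next two examples give the dependence on $k$ and $n$.

\begin{example}
\label{ex:battery}
A single ESS has SoC range $[0,1]$, initial SoC $1/2$, and power rating $1$. The map from SoC trajectories in $[0,1]^T$ to setpoints preserves volume, so $A=M=1$. Any $k$ consecutive intervals are known before the first of them is used. Comparing all upper with all lower endpoints shows that their widths sum to at most $1$. Hence $R_k\le1/k$ when $k$ divides $T$.

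For equality, take $p_t=(\zeta_t-\zeta_{t-k})/k$, where the TSO chooses $\zeta_t\in[0,1]$ and $\zeta_t=1/2$ for $t\le0$. The SoC is then the mean of the last $k$ values of $\zeta$. For $T=96$ and $k=4$, the optimal rolling intervals are $24$ times as wide as the optimal fixed ones.
\end{example}

\begin{example}
\label{ex:hadamard}
Let $n$ be a power of two, and let $H_1,\dots,H_n\in\{-1,1\}^n$ be the orthogonal columns of a Hadamard matrix. Measured from its midpoint, the SoC vector starts at $0$ and must stay in $[-1,1]^n$. Split $T=kn$ periods into $n$ consecutive blocks of length $k$. In block $j$, a setpoint $p_t\in[-1,1]$ changes the SoC by $p_tH_j$. In the last period of block $j<n$, the DSO may also add $a_{j+1}H_{j+1}$ with $|a_{j+1}|\le1$. Put $a_1=0$. These rules define polytopes $C_t$ in \eqref{eq:storage}; we do not derive them from a particular feeder. The idle schedule gives margin $1/2$.

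With foresight, choose $a_j$ for $j\ge2$ as minus the sum of the setpoints in block $j$. The coefficient of $H_j$ then returns to zero at the end of that block. Restrict the $k$ partial sums in block $1$, and the $k$ tail sums in every other block, to $[-1/2,1/2]$. These trajectories have volume $1$. They are feasible because at most two coefficients are nonzero at any time, each of size at most $1/2$. Thus $A\ge1$.

With lead time $k$, both $a_j$ and the intervals of block $j$ are fixed before the block starts. If their widths sum to $W_j$, the TSO can make the final coefficient of $H_j$ at least $W_j/2$ in absolute value. The final SoC has squared norm at most $n$, so $\sum_jW_j^2\le4$. Consequently, $G(w)\le\sum_jW_j/(kn)\le2/(k\sqrt n)$.
\end{example}

The last example shows that, for general convex systems, part (i) extends neither to longer lead times nor to the benchmark $A$.

\begin{example}
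Consider initially empty ESSs on one bus, with unit capacity and rating, that must end with SoC at most $\varepsilon\in(0,1)$.
\begin{itemize}
\item With one ESS and $T=2$, we have $M^2=\varepsilon$. Lead time $2$ forces $w_1+w_2\le\varepsilon$, so $M/R_2\ge2/\sqrt\varepsilon$.
\item Let $T=3$, with one ESS connected in periods $1,2$ and another in periods $1,3$. The trajectories are $(a+b,u-a,v-b)$ with $a,b\in[0,1]$ and $u,v\in[0,\varepsilon]$. Taking $v=0$ gives $A^3\ge\varepsilon$. A nonanticipative policy fixes $a$ and $b$ in period $1$, so $M^3\le2\varepsilon^2$.
\end{itemize}
\end{example}

\section{Conclusion}
\label{sec:end}

This paper quantifies the volume lost by describing flexibility with one interval per period. There are three findings. 1) In any convex system, if each center is announced just before its period, committing to all widths in advance costs less than a factor $\eu$ per period against any multistage region. 2) In storage systems with a fixed SoC margin, the price against the exact aggregate set is $O(k\sqrt n)$, and $O(k)$ in radial systems. Neither order can be improved, and neither depends on the horizon. 3) An LP for radial systems and an SOCP for linear systems give deliverable widths with proven guarantees.

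These findings suggest that shortening the lead time of the interval centers is a useful alternative to enriching the shape of the region. Volume measures size only, however: a rolling box need not contain a particular trajectory that the TSO prefers. Guarantees for operating cost, an extension to nonconvex ESS constraints, and numerical tests remain for future work.

\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Let a rolling box with centers $c_t$ be a multistage region with policy $\alpha$. Define $\sigma_t(z)=c_t(\sigma_{\le t-k}(z))+z_tw_t/2$ recursively. Then $x(z)=\alpha(\sigma(z))$ satisfies (a) and (b), with $h_t\equiv w_t/2$.

Conversely, assume (a) and (b). Extend $x$, $c_t$, and $h_t$ to $z\in[-1,1]^T$ by taking expectations over independent signs with means $z_1,\dots,z_T$. By convexity, $x(z)\in X$. Properties (a) and (b) persist, since $h_t$ does not involve $z_t$. The DSO announces the center $c_t(z_{\le t-k})$. On receiving $p_t$, it sets $z_t=(p_t-c_t)/h_t\in[-1,1]$ and dispatches $x_t(z_{\le t})$. If $h_t=0$, then $p_t=c_t$, and it sets $z_t=0$. By induction, $z_t$ is a function of $p_{\le t}$. Hence $w\in\W_k$.

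When $h_t\equiv w_t/2$, the resulting box is a continuous image of $\{z\in[-1,1]^T:z_t=0\text{ whenever }w_t=0\}$, so it is compact. Finally, (a) and (b) are linear conditions on $(x(\cdot),w)$, and they bound $w$. Thus $\W_k$ is a projection of a compact convex set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shake}]
The set $\mathcal T(S)$ is a projection of a compact set, so it is measurable. We use induction on $T$. For $T=1$ and $S\ne\emptyset$, it equals $[0,\max S-\min S]$, and the claim holds.

For $T>1$, let $f(p')$ be the measure of the fiber $\{p_T:(p',p_T)\in S\}$. By compactness, an open set containing one fiber contains all nearby fibers. Hence $f$ is upper semicontinuous, and $S_s=\{p':f(p')\ge s\}$ is compact for $s>0$. Every fiber over $S_s$ contains two points at distance at least $s$. Appending these points to the leaves of a tree in $S_s$ shows that $\mathcal T(S_s)\times\{s\}\subseteq\mathcal T(S)$. By Fubini's theorem and the induction hypothesis,
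\[
\vol\mathcal T(S)\ge\int_0^\infty\vol\mathcal T(S_s)\,ds\ge\int_0^\infty\vol S_s\,ds=\int f=\vol S.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:e}]
Subsets of multistage regions are multistage regions. By inner regularity of Lebesgue measure, we may therefore assume that $S$ is compact. Let $\alpha$ be its policy, and let $\sigma$ be a tree for $w\in\mathcal T(S)$. Then $x(z)=\alpha(\sigma(z))$ satisfies Lemma~\ref{lem:tree} for $k=1$, with $c_t$ and $h_t$ the half-sum and half-difference of $\sigma_t(z_{<t},\pm1)$. Thus $\mathcal T(S)\subseteq\W_1$, and Lemma~\ref{lem:shake} gives the first inequality.

For the second, assume $\vol\W_1>0$. A maximizer $w^*$ of $G$ on $\W_1$ then has positive entries. As $\W_1$ is convex, the first-order condition for $\sum_t\ln w_t$ gives
\[
\W_1\subseteq\Big\{w\ge0:\sum_tw_t/w_t^*\le T\Big\}.
\]
This simplex has volume $(T^T/T!)\prod_tw_t^*$. The last inequality follows from $T^T/T!\le\eu^T$.
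\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Lemma~\ref{lem:tree}, applied to $K$, gives trajectories $\sigma(z)\in K$ with $\sigma_t(z)=c_t(z_{<t})+z_tw_t/2$. Choose any feasible schedule $(y(z),e(z))$ producing $\sigma(z)$. For uniform $z\in\{-1,1\}^T$, put $\tilde y=\E\,y(z)$ and $\hat y_t=\E[z_ty_t(z)]$.

The schedule $\tilde y$ is feasible by convexity. Also, $\tilde y_t\pm\hat y_t=\E[y_t\mid z_t=\pm1]\in C_t$ and $q(\hat y_t)=\E[z_t\sigma_t]=w_t/2$. Finally,
\[
r_i(\hat y_t)=\E[z_te_{it}]-\kappa_i\E[z_te_{i,t-1}].
\]
Each expectation is half the difference of two conditional mean SoC values, so its absolute value is at most $E_i/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $Q=[-1,1]^n$, and define backward
\[
V_N=\mathbf 1_Q,\qquad U_t(\delta)=\int_{-1}^1V_t(\delta+\xi v_t)\,d\xi,\qquad V_{t-1}(\delta)=\mathbf 1_Q(\delta)U_t(D\delta).
\]
Then $\vol B=V_0(0)$. These functions are bounded. They are log-concave, because integrating a log-concave function over some of its variables preserves log-concavity \citep{prekopa1973}.

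Let $Z=(Y,Y')\in\R^n\times\R$ have independent coordinates, each with density $\cos^2(\pi y/2)$ on $[-1,1]$. The joint density $\rho$ is continuously differentiable on $\R^{n+1}$. The coordinates of $\nabla\ln\rho(Z)$ are independent, with mean zero and variance $\pi^2\int_{-1}^1\sin^2(\pi y/2)\,dy=\pi^2$. Put $b=\frac\pi2\sqrt{\gamma^2+4}$. We claim that
\begin{equation}
\label{eq:step}
\E\ln U_t(Y)\ge\E\ln V_t(Y)-\ln b .
\end{equation}

Let $u=(v_t,2)$, and condition on the line $L=\{(y_L,y_L')+su:s\in\R\}$ that contains $Z$. Let $g_L(s)$ be the conditional density of the position on $L$. Its support has length at most $1$, since the last coordinate moves at speed $2$ inside $[-1,1]$. The integral defining $U_t(Y)$ therefore covers this support, so
\[
U_t(Y)\ge\int_{\{g_L>0\}}V_t(y_L+sv_t)\,ds\ge\frac{\E[V_t(Y)\mid L]}{\max g_L}.
\]
Since $g_L$ vanishes at both ends of its support,
\[
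\max g_L\le\tfrac12\int|g_L'|=\tfrac12\E\big[|u^\top\nabla\ln\rho(Z)|\bigm|L\big].
\]
The Cauchy--Schwarz inequality now gives $\E\max g_L\le\frac\pi2\|u\|_2\le b$. Taking logarithms and applying Jensen's inequality twice proves \eqref{eq:step}.

Next, $DY$ is a convex combination, with fixed weights, of the coordinate sign changes of $Y$. Each of these has the law of $Y$. Concavity of $\ln U_t$ therefore yields
\[
\E\ln V_{t-1}(Y)=\E\ln U_t(DY)\ge\E\ln U_t(Y).
\]
Together with \eqref{eq:step} and $\E\ln V_N(Y)=0$, this gives $\E\ln V_0(Y)\ge-N\ln b$. As $Y$ is symmetric and $\ln V_0$ is concave, $\ln V_0(0)\ge\E\ln V_0(Y)\ge-N\ln b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
Assume $A>0$. By \eqref{eq:inK}, choose $w\in\W_1(K)$ with $G(w)\ge A/\eu$, and take $\tilde y,\hat y$ from Lemma~\ref{lem:avg}. Define $v_t\in\R^n$ by $v_{it}=k\,r_i(\hat y_t)/(\theta E_i)$. Then $\|v_t\|_2\le\gamma:=k\sqrt n/\theta$, and $\gamma\ge2$.

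For each class $J\in\mathcal J$, apply Lemma~\ref{lem:volume} to $(v_t)_{t\in J}$ with $D=\operatorname{diag}(\kappa_i^k)$. The resulting compact convex set $B_J$ has per-period volume at least $\sqrt2/(\pi\gamma)$. By Proposition~\ref{prop:e}, it contains a rolling box with lead time $1$ whose widths $(\omega_t)_{t\in J}$ have geometric mean at least $\sqrt2/(\eu\pi\gamma)$. Interleave these $k$ boxes. The interval for $\xi_t$ then depends only on $\xi_{t-k},\xi_{t-2k},\dots$.

Dispatch
\[
y_t=\tfrac12y_t^\circ+\tfrac12(\tilde y_t+\xi_t\hat y_t),
\]
which lies in $C_t$ because $|\xi_t|\le1$. The SoC of the schedule $(y^\circ+\tilde y)/2$ is at least $\theta E_i/2$ from both bounds. By the definition of $B_J$, the adjustments of class $J$ change it by at most $\theta E_i/(2k)$ at the periods of $J$, and this change only decays afterwards until the next such period. Summing over the $k$ classes shows that all SoC bounds hold.

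The setpoint equals a constant plus $\xi_tw_t/4$, so it determines $\xi_t$. Hence $(\omega_tw_t/4)_t\in\W_k$, and
\[
R_k\ge\frac14\cdot\frac{\sqrt2}{\eu\pi\gamma}\cdot\frac A\eu\ge\frac{A}{66\gamma},
\]
where we used $2\sqrt2\,\pi\eu^2<66$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
\emph{Deliverability.} The dispatch has aggregate power $l_t+\zeta_tw_t=p_t$, and $l_t$ depends only on $p_{\le t-k}$. Since $|\zeta_t-s_{it}|\le1$, we have $y_{it}\in Y_{it}$. Since $q_i(d_{it})\ge0$, we also have $|f_\ell(y_t)-f_\ell(\bar y_t)|\le f_\ell(d_t)$. The line limits thus follow from $\bar y_t\pm d_t\in C_t$.

Fix an ESS and write $\delta_{it}=\kappa_i\delta_{i,t-1}+\Delta_t$, where $\Delta_t=(\zeta_t-s_{it})r_i(d_t)$ and $\Delta_t=0$ for $t\le0$. The choice of $s_{it}$ ensures $\Delta_t\delta_{i,t-k}\le0$. We show $\delta_{it}\le\mu_i$ by induction. If $\delta_{i,t-k}>0$, then $\Delta_t\le0$, so $\delta_{it}\le\kappa_i\delta_{i,t-1}\le\mu_i$. Otherwise, \eqref{eq:sw3} gives
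\[
\delta_{it}=\kappa_i^k\delta_{i,t-k}+\sum_{s=t-k+1}^t\kappa_i^{t-s}\Delta_s\le\sum_{s=t-k+1}^t|\Delta_s|\le\mu_i .
\]
Symmetrically, $\delta_{it}\ge-\mu_i$. The SoC bounds follow from \eqref{eq:sw2}.

\emph{Approximation.} Take $\tilde y,\hat y$ from Lemma~\ref{lem:avg}. For fixed $t$, the numbers $q_i(\hat y_{it})$ define a flow on the tree. Its sources are the substation, with supply $w_t/2$, and the devices with $q_i(\hat y_{it})<0$. Decompose it into source-to-sink paths that follow the direction of the flow, and keep only the paths supplied by the substation. This gives $\chi_{it}\in[0,1]$ such that $y'_{it}=\chi_{it}\hat y_{it}$ satisfies
\[
q_i(y'_{it})\ge0,\qquad q(y'_t)=w_t/2,\qquad 0\le f_\ell(y'_t)\le|f_\ell(\hat y_t)| .
\]
Consequently, $\tilde y_t\pm y'_t\in C_t$ and $|r_i(y'_t)|\le E_i$.

Put $\lambda=\theta/(\theta+k)$, and set
\[
\bar y=(1-\lambda)y^\circ+\lambda\tilde y,\qquad d=\lambda y',\qquad \mu_i=\lambda kE_i=(1-\lambda)\theta E_i .
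\]
Constraint \eqref{eq:sw1} holds by convexity, with widths $\lambda w_t/2=w_t/(2+2k/\theta)$. The margin gives \eqref{eq:sw2}, and $|r_i(d_s)|\le\lambda E_i$ gives \eqref{eq:sw3}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conic}]
\emph{Deliverability.} By \eqref{eq:co1}, the dispatch is nonanticipative and produces the chosen setpoint. The announced interval has width $w_t$ and depends only on $p_{\le t-k}$. It remains to show that $x\in X$.

Fix a class $J$. Convexity of $\Phi_t$ and the choice of $I_t$ give
\[
\Phi_t(\xi_t)\le\max\big\{\Phi_t(0),\min\{\Phi_t(1),\Phi_t(-1)\}\big\}\le\tfrac12\big(\Phi_t(1)+\Phi_t(-1)\big).
\]
By \eqref{eq:pot} and $\cosh y\le\exp(y^2/2)$, the right side is at most $\Phi_{t-k}(\xi_{t-k})$ when $t>k$. When $t\le k$, it is at most $m\exp(\Gamma^2/2)\le\exp(\Gamma^2)$. At the last period of $J$, every term of \eqref{eq:pot} is therefore at most $\exp(\Gamma^2)$. This means $\sum_{s\in J}u_{js}\xi_s\le\Gamma$ for all $j$. Multiplying by the normalizing factors, summing over $J$, and using \eqref{eq:co2} gives $a_j^\top x\le b_j$.

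\emph{Approximation.} Take $x(z)$ from Lemma~\ref{lem:tree} with $h_t\equiv w_t/2$. For uniform $z$, put $\hat x^s=\E[z_sx(z)]$. Properties (a) and (b) give $\hat x_t^s=0$ for $t<s$, $p_s(\hat x^s)=w_s/2$, and $p_t(\hat x^s)=0$ for $s<t<s+k$.

Let $\psi_j(z)=b_j-a_j^\top x(z)\ge0$ and $\beta_j=\|(a_j^\top\hat x^s)_{s\le T}\|_2$. Since $\E[z_s\psi_j]=-a_j^\top\hat x^s$, some unit vector $\nu_j$ satisfies $\beta_j=\E[\psi_j(z)\,\nu_j^\top z]$. Put $F(z)=\max\{0,\nu_1^\top z,\dots,\nu_m^\top z\}$. Jensen's inequality gives
\[
\exp(\Gamma\,\E F)\le1+\sum_j\E\exp(\Gamma\nu_j^\top z)\le(m+1)\exp(\Gamma^2/2)=\exp(\Gamma^2),
\]
so $\E F\le\Gamma$. For every probability vector $\lambda\in\R^m$, it follows that
\[
\sum_j\lambda_j\beta_j\le\E\Big[F(z)\sum_j\lambda_j\psi_j(z)\Big]\le\Gamma\max_z\sum_j\lambda_j\psi_j(z).
\]
By the minimax theorem for finite matrix games, some convex combination $\bar x$ of the points $x(z)$ satisfies $b_j-a_j^\top\bar x\ge\beta_j/\Gamma$ for all $j$.

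Set $g^s=\hat x^s/(\Gamma^2\sqrt k)$. The Cauchy--Schwarz inequality gives $\Gamma\sum_J\|(a_j^\top g^s)_{s\in J}\|_2\le\beta_j/\Gamma$, which proves \eqref{eq:co2}. Constraint \eqref{eq:co1} holds with widths $w_s/(2\Gamma^2\sqrt k)=w_s/(4\sqrt k\ln(m+1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\W_T\subseteq\W_k\subseteq\W_1$ by definition. Lemma~\ref{lem:tree} gives $R_1\le M$, and $M\le A$ because every multistage region lies in $K$. The rest of (i) follows from Proposition~\ref{prop:e} and Example~\ref{ex:simplex}. Part (ii) follows from Proposition~\ref{prop:sqrt} and Example~\ref{ex:hadamard}. Part (iii) follows from Proposition~\ref{prop:switch}, inequality \eqref{eq:inK}, and Example~\ref{ex:battery}. Part (iv) follows from Proposition~\ref{prop:conic} and (i).
\end{proof}

\end{document}
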